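# A short convex hull proof for the extended formulation of a probabilistic constraint with equally likely scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** A single row of a probabilistic constraint with random right-hand side and finitely many equally likely scenarios gives rise to a mixing set with a cardinality constraint. Luedtke, Ahmed and Nemhauser described the convex hull of an extended formulation of this set, using linear programming duality and the max-flow min-cut theorem. We give a short, self-contained proof of their theorem which replaces these tools by one exchange of two scenarios. The proof also indicates which members of their exponential family of inequalities are needed.

**Keywords** Integer programming · Probabilistic constraints · Mixing set · Extended formulation · Convex hull

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

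A linear program with a joint probabilistic constraint and random right-hand side has the form

$$\min\left\{cx : x\in X,\ P\{Tx\ge \xi\}\ge 1-\epsilon\right\} \tag{1}$$

with a polyhedron $X$, a fixed matrix $T$, a random vector $\xi$ and a risk level $\epsilon$; see [1] for a survey. We assume throughout that $\xi$ takes $n$ values, called scenarios, each with probability $1/n$. Problem (1) is then a mixed-integer program in which binary variables mark the scenarios that may be violated [2]. Each row of $Tx\ge\xi$ contributes a mixing set [3,4], together with a bound on the number of marked scenarios.

Luedtke, Ahmed and Nemhauser [5] studied an extended formulation of this single row set, related to one of Miller and Wolsey [6]. Their main polyhedral result [5, Theorem 8] states that adding one family of inequalities to the formulation yields its convex hull. Their proof eliminates the continuous variable and applies linear programming duality twice, which turns membership in the hull into feasibility of an auxiliary system. That system is then recast as a flow problem, whose minimum cuts are analyzed case by case. We know of no other direct proof.

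Later work on the mixing set with a cardinality or knapsack constraint has produced larger classes of valid inequalities [7–9] and a compact formulation in a different extended space [7]. The mixing inequalities themselves have been explained through submodularity [10].

The results closest to the theorem concern nested monomials. Fischer, Fischer and McCormick [11] describe the matroid polytope with additional variables for a nested family of monomials. Chen, Dash and Günlük [12] treat nested monomials under lower and upper cardinality bounds. In these papers each additional variable equals its monomial, whereas in [5] it is only bounded above by it. The analysis in [12] includes a perturbation argument showing that the nonzero coefficients of the original variables in a facet can be taken to be equal (their Lemmas 4 and 5). We need no such result, but Case 2 of our proof uses the same observation as their Lemma 3.

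Our contribution is an elementary proof of the full theorem of [5]. The method is classical. As in Lovász's proof of the matching polytope theorem [13], we show that the feasible points on any facet all satisfy one of the proposed inequalities with equality. The exchange we use is the one behind the greedy algorithm for matroids [14]. The proof is short because, after a change of variables, it is enough to know *where the largest coefficient of the facet occurs*. The required inequality is read off from this index set by counting. No dual problem, auxiliary system or network is needed.

Section 2 recalls the formulation. In Sect. 3 we prove the theorem and then identify the essential inequalities in the family. Section 4 comments on the scope of the argument.

## 2 The extended formulation

Fix a row of $Tx\ge\xi$. Write $y$ for its left-hand side and $h_1\ge\cdots\ge h_n$ for the values of its right-hand side. As in [5], we take $h_n\ge0$ and $1/n\le\epsilon<1$, so that $p=\lfloor n\epsilon\rfloor$ satisfies $1\le p<n$. Let $[j]=\{1,\ldots,j\}$, with $[0]=\emptyset$, and let $e_i$ denote a unit vector.

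The formulation has binary variables $z_1,\ldots,z_n$ and $w_1,\ldots,w_p$. We use the constants $w_0:=1$ and $w_i:=0$ for $i>p$. In the notation of [5],

$$EG'=\left\{(y,z,w)\in\mathbb R_+\times\{0,1\}^{n+p} : (2)\text{–}(5)\right\}$$

where

$$y+\sum_{i=1}^p (h_i-h_{i+1})w_i\ge h_1 \tag{2}$$

$$w_i-w_{i+1}\ge0\qquad i=1,\ldots,p \tag{3}$$

$$z_i-w_i\ge0\qquad i=1,\ldots,p \tag{4}$$

$$\sum_{i=1}^n z_i\le p. \tag{5}$$

The additional inequalities are

$$\sum_{i\in S}z_i+\sum_{i\in\{k,\ldots,p\}\setminus S}w_i\le p-k+1 \tag{6}$$

for all $k\in[p]$ and all $S\subseteq\{k,\ldots,n\}$ with $|S|\le p-k+1$. Let

$$EH'=\left\{(y,z,w)\in\mathbb R_+\times[0,1]^{n+p} : (2)\text{–}(6)\right\}.$$

At a point of $EG'$, (3) says that the support of $w$ is $[j]$ for some $j\in\{0,\ldots,p\}$. We reserve the letter $j$ for this index and $Z$ for the support of $z$. The other constraints of $EG'$ then say exactly that

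$$y\ge h_{j+1},\qquad [j]\subseteq Z,\qquad |Z|\le p. \tag{7}$$

## 3 The convex hull

### 3.1 The complete description

**Theorem 1** (Luedtke, Ahmed and Nemhauser [5]) $EH'=\mathrm{conv}(EG')$.

*Proof* Claim 1.1 below gives $\mathrm{conv}(EG')\subseteq EH'$. For the reverse inclusion, let $s$ be the slack in (2) and let $\theta_i=z_i-w_i$ for $i\in[n]$. (These differences also appear in [5], as arc capacities.) The map $(y,z,w)\mapsto(s,\theta,w)$ is an affine bijection. By (7), it takes $EG'$ to the product of the half-line $s\ge0$ and a finite set of vectors $(\theta,w)$. This finite set contains $(0,0)$, the vectors $(e_i,0)$ for $i\in[n]$, and the vectors $(0,e_1+\cdots+e_j)$ for $j\in[p]$. Hence $\mathrm{conv}(EG')$ is a full-dimensional polyhedron.

A full-dimensional polyhedron is the solution set of its facet-defining inequalities, and each facet determines its inequality up to a positive factor [15, Sect. 8.4]. Each facet of $\mathrm{conv}(EG')$ is the convex hull of the points of $EG'$ on it. By Claim 1.2, one of the inequalities defining $EH'$ is tight at all of these points. This inequality is valid and has a nonzero coefficient vector, so it defines the facet. Thus $EH'\subseteq\mathrm{conv}(EG')$. □

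*Claim 1.1* The inequalities (6) are valid for $EG'$.

*Proof* At a point of $EG'$, the left-hand side of (6) equals

$$L=\begin{cases}|Z\cap S| & \text{if } j<k\\[2pt] |Z\cap(S\cup[j])|-(k-1) & \text{if } j\ge k.\end{cases} \tag{8}$$

The second line holds because $Z\cap(S\cup[j])$ is the disjoint union of $[k-1]$, $Z\cap S$ and $\{k,\ldots,j\}\setminus S$. Since $|S|\le p-k+1$ and $|Z|\le p$, both lines are at most $p-k+1$. □

*Claim 1.2* Let

$$as+\alpha\theta+\gamma w\le\beta \tag{9}$$

be valid for $EG'$, with $(a,\alpha,\gamma)\ne0$, and let $F$ be the set of points of $EG'$ at which (9) is tight. Then one of the inequalities defining $EH'$ is tight on all of $F$.

*Proof* Since $s$ can be increased without bound, $a\le0$.

*Case 1: $a<0$, or $\alpha_i<0$ for some $i$.* Lowering $s$ or $\theta_i$ to zero preserves feasibility, so the variable with the negative coefficient vanishes on $F$. Thus (2), an inequality (4), or a bound $z_i\ge0$ is tight on $F$.

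*Case 2: $a=0$ and $\alpha=0$.* Then $\gamma\ne0$, so $\gamma w=\beta$ cannot hold for all of the $p+1$ affinely independent values of $w$. Hence some $m\in\{0,\ldots,p\}$ never occurs as the index $j$ of a point of $F$, which means that $w_m=w_{m+1}$ on $F$. Thus an inequality (3), or the bound $w_1\le1$ if $m=0$, is tight on $F$.

*Case 3: $a=0$, $\alpha\ge0$ and $\alpha\neq0$.* Let $A$ be the set of indices $i$ at which $\alpha_i$ is largest. We show that every point of $F$ satisfies

$$|Z\cap(A\cup[j])|=\min\{p,\ |A\cup[j]|\}. \tag{10}$$

Otherwise the left-hand side is smaller than both terms of the minimum. As it is smaller than $|A\cup[j]|$ and $[j]\subseteq Z$, there is an $i\in A\setminus Z$. As it is smaller than $p$, either $|Z|<p$ or $Z$ contains some $l\notin A\cup[j]$. Keeping $y$ and $w$ fixed, add $i$ to $Z$ in the first case, and replace $l$ by $i$ in the second. The new point satisfies (7), and the left-hand side of (9) has grown by $\alpha_i>0$ or by $\alpha_i-\alpha_l>0$. This contradicts the validity of (9) and proves (10).

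If $|A|\ge p$, then (10) shows that (5) is tight on $F$. If $A\subseteq[p]$, then (10) gives $A\subseteq Z$, so the bound $z_i\le1$ is tight on $F$ for any $i\in A$.

Otherwise $|A|<p<|A\cup[p]|$. Let $k\in[p]$ be the least index with $|A\cup[k]|>p$. Then $|A\cup[k-1]|=p$, so $S=A\setminus[k-1]$ has exactly $p-k+1$ elements. We evaluate (8) for this $k$ and $S$ at a point of $F$.

- If $j<k$, then $|A\cup[j]|\le p$. So (10) gives $A\subseteq Z$, and $L=|S|=p-k+1$.
- If $j\ge k$, then $S\cup[j]=A\cup[j]$ has more than $p$ elements. So (10) gives $L=p-(k-1)$.

Hence this inequality (6) is tight on $F$. □

*Example 1* Take $n=10$, $p=4$ and $A=\{4,5,6\}$. For $j=0,\ldots,4$ the sizes $|A\cup[j]|$ are $3,4,5,6,6$, so $k=2$ and $S=A$. By (10), a point of $F$ has $z_4+z_5+z_6=3,3,2,1,1$ in these five cases, while $w_2+w_3=0,0,1,2,2$. Therefore

$$z_4+z_5+z_6+w_2+w_3\le3,$$

the inequality of [5, Example 2], is tight on $F$. □

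### 3.2 The essential inequalities

The proof of Theorem 1 used only part of the family (6). We now check that this part cannot be reduced further.

**Corollary 1** *Theorem 1 remains true if (6) is imposed only for*

$$2\le k\le p,\qquad S\subseteq\{k+1,\ldots,n\},\qquad |S|=p-k+1. \tag{11}$$

*Each of these inequalities is facet-defining for $\mathrm{conv}(EG')$, and none of them can be omitted.*

*Proof* In the last step of Claim 1.2 we have $k\ge2$ because $|A|<p$, and $k\notin A$ by the minimality of $k$. So the pair $(k,S)$ found there satisfies (11), which proves the first statement.

Now fix $(k,S)$ satisfying (11). By (8), a point of $EG'$ is tight for (6) exactly when either $j<k$ and $S\subseteq Z$, or $j\ge k$ and $Z$ is a $p$-element subset of $S\cup[j]$. Since $|S\cup[k-1]|=p$, tight points exist for every $j\in\{0,\ldots,p\}$.

Suppose that all tight points satisfy $as+\alpha\theta+\gamma w=\beta$. Varying $s$ gives $a=0$. With $j=0$, comparing $Z=S$ and $Z=S\cup\{i\}$ gives $\alpha_i=0$ for $i\notin S$. With $j=k$, comparing the sets $Z=([k]\cup S)\setminus\{i\}$ for $i\in S$ shows that $\alpha$ is constant on $S$. One tight point for each $j=0,\ldots,p$ then determines $\beta,\gamma_1,\ldots,\gamma_p$ in turn from this constant. The equation is therefore unique up to scaling, so (6) defines a facet.

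Finally, no inequality given by (11) is a multiple of another one, of an inequality in (2)–(5), or of a bound. Since every facet must be represented, none can be omitted. □

## 4 Concluding remarks

Beyond basic facts about polyhedra, the convex hull theorem of [5] rests on the identity (10): a point on a facet in Case 3 takes as many indices of largest coefficient as it has room for. The index $k$ in (6) is the first value of $j$ at which these indices no longer all fit.

Equal probabilities are what allow one scenario to be exchanged for any other. Under a general knapsack constraint the exchange may be infeasible, and our argument does not cover that case. Like the original theorem, it concerns a single row in the extended space, and it does not list the facets of the projection onto $(y,z)$.
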